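# Ollivier–Ricci Curvature with Vertex-Dependent Idleness

Claude

*Autonomous unpublished manuscript*

## Abstract

When the endpoints of an edge share one idleness, its Ollivier–Ricci curvature is a piecewise linear function of that idleness with at most three pieces. We ask what happens when every vertex has its own idleness. On $d$-regular graphs the maximum number of pieces becomes $(3+o(1))(2d/\pi)^{2/3}$, and for degrees $d_i\ge d_j$ it has order $\min\{d_j,(d_id_j)^{1/3}\}$. The pieces come from nested minimum cuts and can all be found in almost-linear time. A product condition on cycles then decides whether some idleness makes every edge nonnegatively curved. This can repair edges of curvature close to $-1$, and on graphs of maximum degree $7$ it can require exponentially small transition probabilities, for which the known mixing and expansion bounds are void. We prove bounds that do not depend on the idleness. In particular, a bounded-degree expander has a positive fraction of negatively curved edges however the idleness is chosen.

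## 1 Introduction

The Ollivier–Ricci (OR) curvature of an edge (Ollivier, 2009; Lin et al., 2011) depends on the *idleness*, the probability that the walk stays where it is. For an idleness common to all vertices this dependence is well understood. Bourne et al. (2018) showed that it has at most three linear pieces, and at most two on regular graphs.

Yet idleness often varies. The uniform measure on a closed neighbourhood has idleness $1/(d_u+1)$, and the walk of the combinatorial Laplacian moves with probability proportional to $d_u$. The solver of Micaletto (2026) accepts a separate idleness at each vertex. All these walks visit vertices in the same way and differ only in how long they wait. How much does curvature depend on the waiting, and when can waiting remove negative curvature?

We answer both questions. Micaletto (2026) writes the curvature of an edge as a minimum cut in a layered network. When the two endpoints have different idleness, this cut becomes a monotone parametric cut. Its parameter is the ratio of the two probabilities of moving, which a common idleness fixes at $1$.

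Nested parametric cuts (Topkis, 1978; Gallo et al., 1989), the exponent $2/3$ for convex lattice curves (Jarník, 1926), and coalescing couplings under nonnegative curvature (Münch and Salez, 2023) are known. What we add is a construction that uses both layers of the network to reach the lattice bound, a graph that forces exponentially long waits, and a coupling estimate that does not see the waits.

**Contributions.**

- **(C1) Parametric cut** (Section 3). Three chains of nested potentials describe the curvature of an edge for all pairs of idleness values (Lemma 2). They can be computed in almost-linear time (Proposition 3).
- **(C2) Number of pieces** (Section 4). We determine its maximum order for all pairs of degrees, and its leading constant for equal degrees (Theorem 4).
- **(C3) Choice of idleness** (Section 5). We characterize the graphs that some idleness makes nonnegatively curved (Theorem 6). The necessary waits can be exponential in the number of vertices (Theorem 8).
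- **(C4) Obstructions** (Section 6). Such graphs satisfy a gradient estimate, a Buser inequality, and two-sided conductance bounds, with constants depending only on the maximum degree (Theorem 9, Corollary 10).

## 2 Background and Related Work

**Speeds.** Let $G=(V,E)$ be finite, simple and connected, with hop distance $\operatorname{dist}$, degrees $d_u$ and maximum degree $\Delta\ge2$. Write $\mathcal N(u)$ and $\mathcal N[u]$ for the open and closed neighbourhoods. Let $Q_u$ be a probability measure with support $\mathcal N(u)$. It is uniform unless we speak of a *weighted walk*.

A vertex of idleness $p_u$ has *speed* $c_u=1-p_u$ and measure
$$m_u=(1-c_u)\delta_u+c_uQ_u .$$
For an edge $(i,j)$ with $c_i=a$ and $c_j=b$, put $\kappa(a,b)=1-\mathcal W_1(m_i,m_j)$. A *piece* of $\kappa$ is an affine function that agrees with $\kappa$ on a nonempty open subset of $[0,1]^2$. The Lin–Lu–Yau curvature is $\kappa_{\rm LLY}=\lim_{a\to0}\kappa(a,a)/a$.

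We also use $S=\mathcal N[i]\cup\mathcal N[j]$, $\mathcal U_i=\mathcal N(i)\setminus\mathcal N[j]$ and $\mathcal U_j=\mathcal N(j)\setminus\mathcal N[i]$. The local input has size $\ell_{ij}=\sum_{x\in S}d_x$. For a function $f$, let $Q_uf=\sum_xQ_u(x)f(x)$ and $Lf(u)=Q_uf-f(u)$.

**Idleness functions.** The three-piece theorem has been extended to distant pairs (Cushing and Kamtue, 2019) and to hypergraphs (Xia, 2026), both times with a common idleness. Münch and Wojciechowski (2019) define curvature for arbitrary graph Laplacians, which covers any fixed choice of speeds. Their limit-free formula is the function $\kappa_1$ below. We know of no earlier count of the pieces in two variables, and of no characterization of the speeds that give nonnegative curvature. Lattice counting has been used to bound parametric problems before, for instance by Gusfield et al. (1994).

**Consequences of nonnegative curvature.** Salez (2022) proved that bounded-degree expanders have a positive fraction of negatively curved edges at idleness $1/2$. Münch (2023) and Münch and Salez (2023) proved gradient, Buser and conductance estimates for general nonnegatively curved chains. Their constants deteriorate with the smallest transition probability $P_{\min}$. For example, the laws at time $t$ from adjacent vertices are within $O((tP_{\min})^{-1/2})$ in total variation. Theorem 8 shows that in our setting $P_{\min}$ may have to be $2^{-\Omega(|V|)}$.

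## 3 Unequal Idleness Is a Parametric Minimum Cut

**Definition 1 (Sheets).** For $\sigma\in\{1,0,-1\}$, let $\mathcal F_\sigma$ be the set of 1-Lipschitz functions $f:S\to\mathbb Z$ with $f(j)=0$ and $f(i)=\sigma$. For $a,b\ge0$ and $t>0$, define
$$\kappa_\sigma(a,b)=1-\sigma+\min_{f\in\mathcal F_\sigma}\{b\,Lf(j)-a\,Lf(i)\},\qquad g_\sigma(t)=\max_{f\in\mathcal F_\sigma}\{t\,Q_if-Q_jf\}.$$

Each $g_\sigma$ is convex and piecewise linear. For $a,b>0$,
$$\kappa_\sigma(a,b)=1-\sigma+\sigma a-b\,g_\sigma(a/b).$$
The creases of the sheet $\kappa_\sigma$ are therefore rays from the origin, one for each breakpoint of $g_\sigma$.

**Lemma 1.** *On $[0,1]^2$ we have $\kappa=\min_\sigma\kappa_\sigma$, and $\kappa=\kappa_1$ when $a+b\le1$. The function $\kappa_1$ is concave and positively homogeneous, and $\kappa_{\rm LLY}=\kappa_1(1,1)$.*

Each sheet is affine on the diagonal $a=b$, which is the argument of Bourne et al. (2018). Away from the diagonal, the optimal potentials are nested.

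**Lemma 2 (Nested potentials).** *For any weighted walk, let $t_1<\dots<t_M$ be the breakpoints of $g_\sigma$. There are $f_0\le f_1\le\dots\le f_M$ in $\mathcal F_\sigma$ that attain $g_\sigma$ on its successive linear intervals, and $M\le2\min\{d_i,d_j\}-2$. For the uniform walk,*
$$t_k=\frac{d_i}{d_j}\cdot\frac{\beta_k}{\alpha_k},$$
*where $\alpha_k,\beta_k$ are positive integers with $\sum_k\alpha_k\le2d_i-2$ and $\sum_k\beta_k\le2d_j-2$.*

Nesting lets different values of $t$ share one network, as in the bisection schemes for parametric cuts (see Hochbaum, 2001).

**Proposition 3 (All speeds at once).** *For the uniform walk, all linear pieces of $g_1,g_0,g_{-1}$ can be computed with $O(\log\ell_{ij})$ minimum cuts on networks of size $O(\ell_{ij})$. The total time is $\ell_{ij}^{1+o(1)}$.*

## 4 Three Pieces Become $d^{2/3}$

Let $\Pi(d_i,d_j)$ be the largest number of pieces of $\kappa$ over all graphs and all edges with endpoint degrees $d_i\ge d_j$.

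**Theorem 4.**

*(i) $\Pi(d_i,d_j)=\Theta\big(\min\{d_j,(d_id_j)^{1/3}\}\big)$, with absolute constants.*

*(ii) $\Pi(d,d)=(3+o(1))(2d/\pi)^{2/3}$ as $d\to\infty$. The lower bound is attained on $d$-regular graphs, inside the triangle $a+b\le1$.*

*(iii) For weighted walks, the maximum lies between $d_j$ and $6d_j-3$.*

*Proof sketch.* The vectors $(\alpha_k,\beta_k)$ of Lemma 2 have distinct slopes and bounded sum. Counting primitive lattice vectors gives the upper bounds. For equal degrees, the sheets $\sigma\ne1$ add only $O(\sqrt d)$ pieces.

For the lower bounds, a complete bipartite graph $K_{\alpha,\beta}$ between $\mathcal U_i$ and $\mathcal U_j$ creates one crease. The two layers of the network then switch together, which wastes a factor $2^{2/3}$. A few pairs at distance $2$ separate the two switches, as the next lemma shows. The full proof is in Appendix A. ∎

**Definition 2 (Blocks).** For integers $\alpha\ge1$ and $\beta'\ge\beta\ge1$, an *$(\alpha,\beta,\beta')$-block* consists of:

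- a set $X$ of $\alpha$ neighbours of $i$;
- a set $Y$ of $\beta$ neighbours of $j$, completely joined to $X$;
- a set $Y'$ of $\beta'-\beta$ further neighbours of $j$;
- one extra vertex adjacent to all of $X\cup Y'$.

**Lemma 5 (Two creases per block).** *Let $G$ consist of the edge $(i,j)$, vertex-disjoint blocks, and leaves attached to $i$ and $j$. For $a+b\le1$, $\kappa(a,b)$ equals a linear function minus*
$$\sum_{\rm blocks}\left[\Big(\frac{a\alpha}{d_i}-\frac{b\beta}{d_j}\Big)^{+}+\Big(\frac{a\alpha}{d_i}-\frac{b\beta'}{d_j}\Big)^{+}\right].$$

## 5 Choosing the Idleness

Call $c\in(0,1]^V$ *admissible* if it gives every edge nonnegative curvature, and call $G$ *repairable* if admissible speeds exist. For an oriented edge $(i,j)$, let
$$I_{ij}=\{t>0:\kappa_1(t,1)\ge0\}.$$
When $I_{ij}$ is nonempty, put $\rho_{ij}=\sup I_{ij}\in(0,\infty]$. The *gain* of a directed walk is the product of $\rho$ along it, and the empty walk has gain $1$.

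**Theorem 6 (Cycle criterion).** *$G$ is repairable if and only if every $I_{ij}$ is nonempty and every directed cycle has gain at least $1$. In that case*
$$c^*_u=\tfrac12\min\{\text{gain of a walk starting at }u\}$$
*is the pointwise largest admissible vector in $(0,\frac12]^V$, and $c_u^*\ge\frac12\Delta^{1-|V|}$. The criterion can be tested, and $c^*$ found, in time $\sum_{ij\in E}\ell_{ij}^{1+o(1)}$ plus $O(|V||E|)$ operations on rationals of $O(|V|\log\Delta)$ bits.*

So among idleness vectors with entries at least $1/2$ that repair $G$, there is a least one. Repairable graphs can be far from nonnegatively curved in the usual sense.

**Proposition 7 (What can be repaired).** *Every edge of a repairable graph has $\kappa_{\rm LLY}>-1$. The constant $-1$ is best possible.*

One might hope that a repairable graph of bounded degree can always be repaired with comparable speeds. This would reduce its geometry to the known results. It is false: the bound on $c^*$ in Theorem 6 has to be exponential.

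**Definition 3 (Twisted tube).** Write $\mathbb Z_2^2=\{0,e_1,e_2,e_3\}$. Let $h_k=e_2$ if $k\equiv3\pmod4$, and $h_k=e_1$ otherwise. The graph $G_n$ has vertex set $\{0,\dots,4n+1\}\times\mathbb Z_2^2$, and the first coordinate is called the *level*. The vertex $(k,x)$ is joined

- to $(k+1,x)$ and $(k+1,x+h_k)$, if $k\le4n$;
- to $(k,x+e_1)$ and $(k,x+e_2)$;
- to $(k,x+e_3)$, if $k\equiv0,1\pmod4$.

**Theorem 8 (Exponential waits).** *The graph $G_n$ has $16n+8$ vertices and maximum degree $7$. It is repairable, but every admissible $c$ satisfies $\min_uc_u\le2^{-n}\max_uc_u$.*

The reason is that the level has no drift away from the ends. Nonnegative curvature then leaves a coupling almost no freedom, and the speed must double every four levels.

## 6 No Idleness Repairs an Expander

Let $Q$ be the transition matrix of the non-lazy simple random walk, and put
$$\xi_x^T=\frac1T\sum_{t=0}^{T-1}Q^t(x,\cdot).$$
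This measure does not involve the speeds.

**Theorem 9 (Gradient estimate).** *Let $c\in(0,1]^V$, let $T\ge1$ be an integer, and let $(x,y)\in E$. If every edge inside the ball of radius $2T$ around $x$ has nonnegative curvature for the speeds $c$, then*
$$\|\xi_x^T-\xi_y^T\|_{\rm TV}\le\sqrt{8\Delta/T}.$$

*Proof sketch.* As in Münch and Salez (2023), we couple two walks so that their distance is a supermartingale that often decreases. We count jumps instead of time. Each walker is made to take its step towards the other alone. A jump then decreases the distance with probability at least $1/\Delta$, whatever the two speeds are. The walkers may meet after different numbers of steps, and the average over $t$ absorbs this shift. The full proof is in Appendix A. ∎

Let $\operatorname{vol}X=\sum_{x\in X}d_x$, and let $\partial X$ be the set of edges leaving $X$. The conductance $\Phi$ is the minimum of $|\partial X|/\operatorname{vol}X$ over sets with $0<\operatorname{vol}X\le|E|$. Let $\lambda$ be one minus the second largest eigenvalue of $Q$, and let $D$ be the diameter.

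**Corollary 10.**

*(i) Suppose some $c\in(0,1]^V$ leaves at most $\eta|E|$ edges negatively curved. Then, for every integer $T\ge1$ with $\Delta^{T+1}\le|E|$,*
$$\Phi\le\sqrt{8\Delta/T}+\eta\,\Delta^{2T+2}.$$

*(ii) If $G$ is repairable, then $\Phi\ge1/(64\Delta D)$ and $\lambda\le768\,\Delta\,\Phi^2$.*

Consider a family of bounded degree with $\Phi\ge\Phi_0>0$, and take $T=\lceil32\Delta/\Phi_0^2\rceil$ in (i). Every large member has $\eta\ge\frac12\Phi_0\Delta^{-2T-2}$ for every choice of speeds. By (ii), idleness cannot repair a narrow bottleneck either.

## 7 Limitations and Conclusion

The results concern one-step measures and the hop metric. The leading constant in Theorem 4 is determined only for equal degrees. Corollary 10(i) counts negative edges but does not bound how negative they are, whereas Salez (2022) does so for a common idleness. Such a bound would have to be stated relative to the local speeds. We have not implemented the algorithms.

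Locally, vertex-dependent idleness is much richer than a common one, and nested cuts describe it completely. Globally, it can remove substantial negative curvature, and a shortest-path computation decides when it can remove all of it. It never can on a large bounded-degree expander, or on a graph with a narrow bottleneck.

## Appendix A: Proofs

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* By Kantorovich duality, $\mathcal W_1(m_i,m_j)$ is the maximum of $m_if-m_jf$ over 1-Lipschitz $f$ on $S$ with $f(j)=0$. These are difference constraints with integer bounds, so some maximizer is integral. Since $m_uf=f(u)+c_uLf(u)$, splitting by $\sigma=f(i)$ gives $\kappa=\min_\sigma\kappa_\sigma$.

If $a+b<1$, every coupling of $m_i$ and $m_j$ puts mass at least $1-a-b>0$ on $(i,j)$. Complementary slackness forces $f(i)-f(j)=1$ for every maximizer. Hence $\kappa=\kappa_1$ there, and by continuity also when $a+b=1$. The remaining claims hold because $\kappa_1$ is a minimum of linear functions. ∎

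*Proof of Lemma 2.* Write $J_t(f)=tQ_if-Q_jf$. The set $\mathcal F_\sigma$ is closed under pointwise maximum and minimum. Let $t\le t'$, and let $f$ and $f'$ maximize $J_t$ and $J_{t'}$ respectively. Put
$$w=f-f\wedge f'=f\vee f'-f'\ge0 .$$
Optimality of $f$ gives $J_t(w)\ge0$. Hence $J_{t'}(w)\ge0$, so $f\vee f'$ also maximizes $J_{t'}$. Taking $t=t'$ shows that each $J_t$ has a largest maximizer. The general case shows that it is nondecreasing in $t$.

Let $f_0,\dots,f_M$ be the largest maximizers at interior points of the successive linear intervals. Each attains $g_\sigma$ on its whole interval. Put $w_k=f_k-f_{k-1}\ge0$. The slope increases at $t_k$, so $Q_iw_k>0$. Continuity gives $Q_jw_k=t_kQ_iw_k>0$. Therefore
$$\alpha_k=\sum_{x\in\mathcal N(i)}w_k(x),\qquad\beta_k=\sum_{y\in\mathcal N(j)}w_k(y)$$
are positive integers.

The function $f_M-f_0$ vanishes at $i$ and $j$ and is at most $2$ elsewhere on $S$. This gives the bounds on $\sum\alpha_k$ and $\sum\beta_k$, and hence on $M$. For the uniform walk, $Q_iw_k=\alpha_k/d_i$ and $Q_jw_k=\beta_k/d_j$, which gives $t_k$. ∎

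### A.2 Proposition 3

*Network.* We use the unary encoding of Micaletto (2026), but keep all Lipschitz constraints, because the net mass of a common neighbour changes sign with $t$.

Let $H$ be the graph formed by the edges with an endpoint in $S$. It has at most $\ell_{ij}$ edges. Distances between vertices of $S$ are the same in $H$ as in $G$: paths of length at most $2$ between them lie in $H$, and any two are within distance $3$ through $i$ and $j$. Each $f\in\mathcal F_\sigma$ extends to $H$ by $f(v)=\min_{x\in S}\{f(x)+\operatorname{dist}_H(x,v)\}$. So $\mathcal F_\sigma$ consists of the restrictions of the integer 1-Lipschitz functions on $H$ with $f(i)=\sigma$ and $f(j)=0$. Their values lie in $[-3,3]$.

For $v\in V(H)$ and $-3\le k\le4$, create a node $(v,k)$ that stands for $f(v)\ge k$. For $k>-3$, add arcs from $(v,k)$ to $(v,k-1)$ and to $(w,k-1)$ for each $vw\in E(H)$.

Force in all nodes reachable from $(i,\sigma)$, $(j,0)$ or some $(v,-3)$. Force out all nodes that reach $(i,\sigma+1)$, $(j,1)$ or some $(v,4)$. The closed sets of the remaining network correspond exactly to the functions above.

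Put $\theta=td_j/d_i$ and give $(v,k)$ the weight $\theta\,\mathbf 1[v\in\mathcal N(i)]-\mathbf 1[v\in\mathcal N(j)]$. The weight of a closed set is $d_jJ_t(f)$ plus a term independent of $f$. The largest closed set $Z_\theta$ of maximum weight is found by one minimum cut (Picard, 1976). It is nondecreasing in $\theta$ by the argument of Lemma 2.

*Bisection.* Let $d=\max\{d_i,d_j\}$. By Lemma 2, the breakpoints in $\theta$ lie in $(1/(2d),2d)$ and differ by more than $1/(4d^2)$. Compute $Z_\theta$ at both ends of this interval. Then bisect for $O(\log d)$ rounds, until the intervals have length at most $1/(4d^2)$. Discard any interval whose two ends have the same set.

Suppose $Z_-$ and $Z_+$ are the sets at the ends of an interval. The set at its midpoint is $Z_-$ together with the largest optimal closed set of the network induced on $Z_+\setminus Z_-$. In one round these induced networks are disjoint, so one minimum cut of size $O(\ell_{ij})$ handles them all. After scaling, the capacities are integers bounded by a polynomial in $\ell_{ij}$. Such a cut takes time $\ell_{ij}^{1+o(1)}$ (van den Brand et al., 2023).

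Every linear interval of $g_\sigma$ contains a point of the final grid in its interior. Hence $g_\sigma$ is the upper envelope of the lines of the computed sets. These sets form a chain, so their lines are obtained by prefix sums. ∎

### A.3 Lemma 5 and Theorem 4

*Proof of Lemma 5.* By Lemma 1 we may take $\sigma=1$. Up to a linear term, $-\kappa(a,b)$ is the maximum of
$$\frac a{d_i}\sum_{x\in\mathcal U_i}f(x)-\frac b{d_j}\sum_{y\in\mathcal U_j}f(y).$$
Here $f(x)\in\{0,1,2\}$ and $f(y)\in\{-1,0,1\}$. The sets $\mathcal U_i$ and $\mathcal U_j$ are independent, so the only further constraints are $f(x)-f(y)\le\operatorname{dist}(x,y)$.

Within a block, $X$ is at distance $1$ from $Y$ and at distance $2$ from $Y'$. All other pairs in $\mathcal U_i\times\mathcal U_j$ are at distance $3$ and impose nothing. The problem therefore splits over blocks, and leaves contribute linear terms.

If $\max_Xf=k$, it is optimal to take $f=k$ on $X$, $f=k-1$ on $Y$, and $f=\max\{k-2,-1\}$ on $Y'$. Raising $k$ from $0$ to $1$ gains $a\alpha/d_i-b\beta/d_j$. Raising it from $1$ to $2$ gains $a\alpha/d_i-b\beta'/d_j$, which is no larger. The best total gain is the sum of the two positive parts. ∎

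*Proof of Theorem 4.* Every piece of $\kappa$ is a piece of some sheet, and a sheet with $M$ breakpoints has $M+1$ pieces.

*Part (iii).* Lemma 2 gives at most $3(2d_j-1)$ pieces. For the lower bound, take $d_j-1$ blocks of type $(1,1,1)$, with $X=\{x\}$ and $Y=\{y\}$, and add leaves at $i$. Choose the weights so that the ratios $Q_j(y)/Q_i(x)$ are distinct. The proof of Lemma 5 applies with the gain $aQ_i(x)-bQ_j(y)$. It gives $d_j-1$ distinct creases.

*Part (i), upper bound.* By Lemma 2, at most $M/4$ indices have $\alpha_k>8d_i/M$, and at most $M/4$ have $\beta_k>8d_j/M$. The remaining vectors are distinct positive lattice points in a box. Hence $M/2\le64d_id_j/M^2$, that is, $M\le(128d_id_j)^{1/3}$. Combine this with the upper bound in (iii).

*Part (i), lower bound.* The case $d_j=1$ is trivial. Otherwise put
$$y=d_j-1,\quad x=\min\{d_i-1,y^2\},\quad A=\lfloor(x^2/y)^{1/3}\rfloor,\quad B=\lfloor(y^2/x)^{1/3}\rfloor .$$
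Since $y\le x\le y^2$, we have $A,B\ge1$ and $AB\ge(xy)^{1/3}/4$. The box $[1,A]\times[1,B]$ contains at least $AB(1-\sum_{k\ge2}k^{-2})\ge AB/3$ coprime pairs $(\alpha,\beta)$.

Take an $(\alpha,\beta,\beta)$-block for each such pair. This uses at most $A^2B\le x$ neighbours of $i$ and at most $AB^2\le y$ neighbours of $j$. Add leaves to reach the degrees $d_i,d_j$. Lemma 5 gives at least $(xy)^{1/3}/12$ distinct creases, which has the required order.

*Part (ii), counting.* For $k\ge2$ there are $\varphi(k)$ positive coprime pairs with $\alpha+\beta=k$, where $\varphi$ is Euler's function. We use the classical estimates
$$\sum_{k\le R}\varphi(k)\sim\frac{3R^2}{\pi^2},\qquad\sum_{k\le R}k\varphi(k)\sim\frac{2R^3}{\pi^2}.\tag{1}$$

*Part (ii), the sheet $\sigma=1$.* Divide each $(\alpha_k,\beta_k)$ by its greatest common divisor. This gives $M$ distinct coprime pairs whose coordinates sum to at most $4d$. Their number is largest when the pairs of smallest sum are used. By (1), these run out at $R\sim(2\pi^2d)^{1/3}$. Hence $M\le(3+o(1))(2d/\pi)^{2/3}$.

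*Part (ii), the other sheets.* Let $u=|\mathcal U_i|=|\mathcal U_j|$. For $a,b>0$, we claim that
$$\kappa(a,b)<\kappa_1(a,b)\quad\Longrightarrow\quad u\,|a-b|\le\min\{a,b\}.\tag{2}$$
By symmetry assume $a\le b$. Take an optimal plan that moves $(m_i-m_j)^+$ to $(m_i-m_j)^-$. Suppose it sends mass from $i$ to some $y\in\mathcal U_j$. Then every optimal potential has $f(i)-f(y)=2$, hence $f(i)-f(j)=1$, contradicting $\kappa<\kappa_1$. Common neighbours have no surplus, since $a\le b$. So $\mathcal U_j$ is supplied only by $\mathcal U_i\cup\{j\}$. This gives $ub/d\le(u+1)a/d$, proving (2).

A piece of $\kappa$ that is not a piece of $\kappa_1$ therefore comes from a linear interval of $g_0$ or $g_{-1}$ that meets the interval
$$K=\{t>0:u|t-1|\le\min\{t,1\}\}.$$
Consider the breakpoints $\beta_k/\alpha_k\ne1$ of one sheet that lie in $K$.

- Each has $w_k\ne0$ somewhere on $\mathcal U_i\cup\mathcal U_j$, so there are at most $4u$ of them.
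- Each has $\alpha_k\ge u|\beta_k-\alpha_k|\ge u$, so for $u>0$ there are at most $2d/u$ of them.

There are thus at most $\sqrt{8d}$, and the two sheets add $O(\sqrt d)$ pieces.

*Part (ii), lower bound.* For each $\alpha<R$, list in increasing order the positive integers $\beta\le R-\alpha$ coprime to $\alpha$. Group them into consecutive pairs $\beta<\beta'$, discarding at most one. Take an $(\alpha,\beta,\beta')$-block for each pair. By Lemma 5 and (1), there are $(1+o(1))3R^2/\pi^2$ distinct creases.

By symmetry and (1), each coordinate sums to $(1+o(1))R^3/\pi^2$ over all the coprime pairs. A block accounts for two pairs, so the blocks use at most $(1+o(1))R^3/(2\pi^2)$ neighbours of $i$. The number of neighbours of $j$ they use is
$$\sum\beta'=\tfrac12\sum(\beta+\beta')+\tfrac12\sum(\beta'-\beta)\le(1+o(1))\frac{R^3}{2\pi^2}+\frac{R^2}2 .$$
So we may take $R=(1-o(1))(2\pi^2d)^{1/3}$ and add leaves until $d_i=d_j=d$. This gives the stated number of pieces. All other degrees are at most $R+2\le d$.

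To make the graph regular, take two copies and join the two copies of every vertex of degree less than $d$. Repeat until all degrees equal $d$. Identifying the copies is a 1-Lipschitz map, so distances within a copy do not change. The vertices $i$ and $j$ gain no neighbours, so $\kappa$ does not change. ∎

### A.4 Theorem 6 and Proposition 7

*Proof of Theorem 6.* The function $\kappa$ is concave with $\kappa(0,0)=0$, so halving admissible speeds keeps them admissible. We may therefore restrict to $c\in(0,\frac12]^V$. By Lemma 1, such a $c$ is admissible exactly when $c_i/c_j\in I_{ij}$ for all edges.

By concavity, $I_{ij}$ is an interval, closed in $(0,\infty)$. Also $I_{ji}=\{1/t:t\in I_{ij}\}$. If all these intervals are nonempty, admissibility is equivalent to
$$c_i\le\rho_{ij}c_j\quad\text{for both orientations of every edge.}\tag{3}$$
Multiplying (3) around a cycle shows that its gain is at least $1$.

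Conversely, suppose all cycles have gain at least $1$. Then the minimum defining $c^*_u$ is attained on a simple path, so $0<c_u^*\le\frac12$. Prepending the edge $(i,j)$ to an optimal walk from $j$ shows that $c^*$ satisfies (3). Multiplying (3) along any walk shows that $c\le c^*$ for every admissible $c\le\frac12$.

A finite $\rho_{ij}$ equals $Lf(j)/Lf(i)$ for some $f\in\mathcal F_1$ with $0<Lf(i)\le1$. Since $\rho_{ij}>0$, the number $Lf(j)$ is a positive multiple of $1/d_j$. So $\rho_{ij}\ge1/\Delta$, and $\rho_{ij}$ has $O(\log\Delta)$ bits. This gives the lower bound on $c^*$. Proposition 3 yields all the intervals, and the multiplicative Bellman–Ford algorithm finds $c^*$ or a cycle of gain less than $1$. ∎

*Proof of Proposition 7.* Orient the edge so that $\kappa_1(t,1)\ge0$ for some $t\in(0,1]$. A minimum of linear functions is superadditive, and $Lf(i)\le1$. Hence
$$\kappa_{\rm LLY}=\kappa_1(1,1)\ge\kappa_1(t,1)+\kappa_1(1-t,0)\ge-(1-t)>-1 .$$

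For sharpness, glue $k\ge2$ copies of $K_{k+1}$ at a vertex $i$, and let $j\ne i$. Take $f(i)=1$, $f=0$ on the rest of the clique of $j$, and $f=2$ elsewhere. Then $Lf(j)=1/k$ and $Lf(i)=1-2/k$, so $\kappa_{\rm LLY}\le-1+3/k$.

Now give $i$ speed $1/(2k)$ and all other vertices speed $1/2$. Every $f\in\mathcal F_1$ is nonnegative, because all vertices lie in $\mathcal N[i]$. So $Lf(j)\ge1/k$ and $Lf(i)\le1$, and the edge $(i,j)$ has nonnegative curvature. For an edge not containing $i$, both measures are supported in one clique, so $\mathcal W_1\le1$. ∎

### A.5 Theorem 8

*Pairings.* Put $r_u=c_u/d_u$. For $u\ne v$, a *pairing* is a nonnegative measure $q$ on $(\mathcal N[u]\times\mathcal N[v])\setminus\{(u,v)\}$ with the following marginals. Each neighbour of $u$ has mass $r_u$ in the first coordinate, and each neighbour of $v$ has mass $r_v$ in the second. The total mass is then at most $c_u+c_v$. Pairs of the form $(u',v)$ or $(u,v')$ are *solo moves*. The *drift* of $q$ is
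$$\sum q(u',v')\big(\operatorname{dist}(u',v')-\operatorname{dist}(u,v)\big).$$

If $\mathcal W_1(m_u,m_v)\le\operatorname{dist}(u,v)$, deleting the atom $(u,v)$ from an optimal coupling gives a pairing of nonpositive drift. The converse holds when $c_u+c_v\le1$, by putting the missing mass on $(u,v)$.

*Aligned pairs.* In $G_n$, the *gap* of $(u,v)$ is the level of $v$ minus the level of $u$. It is at most $\operatorname{dist}(u,v)$, and we call the pair *aligned* if equality holds.

Consider an edge from $i$ in level $k$ to $j$ in level $k+1$. Every vertex has two neighbours in each adjacent level. So, for any pairing, the $q$-weighted change of the gap is zero if $1\le k\le4n-1$, and negative if $k\in\{0,4n\}$. Two facts follow.

- (a) A pairing supported on aligned pairs has nonpositive drift.
- (b) For $1\le k\le4n-1$, every pairing of nonpositive drift is supported on aligned pairs.

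Below, congruences are modulo $4$, and $(k,x)+e$ means $(k,x+e)$.

*Repairability.* Give the vertices of level $k$ the rate $r_u=\varepsilon\,2^{\lfloor(k+2)/4\rfloor}$, with $\varepsilon$ so small that all speeds are at most $1/2$. The rate doubles from level $k$ to level $k+1$ when $k\equiv1$, and is unchanged otherwise.

Take an edge from $i=(k,x)$ to $j$ in level $k+1$. Write $r=r_i$, $h=h_k$, $\{h,h'\}=\{e_1,e_2\}$ and $i^-=(k-1,x)$. Put mass $r$ on each of
$$(j+h,\,j+h),\qquad(i+h,\,i+h),\qquad(i+h',\,j+h').$$
These three pairs are aligned. Also put mass $r$ on each pair listed for $k$ in the table.

| $k\bmod4$ | further pairs | why they are aligned |
|---|---|---|
| $0$ | $(i+e_3,\,j+e_3)$ | it is a translate of $(i,j)$ |
| $1$ | $(i+e_3,\,j+e_2)$ and $(i^-,\,i+e_1)$ | both are edges, as $h_{k-1}=h_k=e_1$ |
| $2$ | none | |
| $3$ | $(i^-,\,j+e_3)$ | it has distance $2$, as $h_{k-1},h_k$ generate $\mathbb Z_2^2$ |

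Assign all unused marginal mass to solo moves. The solo moves that occur are: $i$ moves down a level, $j$ moves up a level, $i$ moves to $j$, $j$ moves to $i$, and, for $k\equiv1$, $j$ moves to $j+h$. Each gives an aligned pair. By (a), the edge has nonnegative curvature.

Now take an edge $(i,i+e)$ inside a level of rate $r$. Let each endpoint move solo to the other, which contributes $-2r$ to the drift. Pair every other neighbour $z$ of $i$ with $z+e$. These two vertices are adjacent, unless $e=e_3$ and $z$ lies in a level without $e_3$-edges. There are at most two such $z$, and for them the distance is $2$. The drift is at most $-2r+2r=0$.

*Necessity.* Let $c$ be admissible. Take $i=(k,0)$ and $j=(k+1,0)$ with $1\le k\le4n-1$. By (b), there is a pairing supported on aligned pairs. An aligned pair is joined by a path that goes up one level at each step.

If $k\equiv0,1$, then $h_k=h_{k+1}=e_1$. So any partner of $i+e_2$ or $i+e_3$ has second coordinate in $\{e_2,e_3\}$. The set $\mathcal N[j]$ contains two such vertices if $k\equiv0$, and one if $k\equiv1$. Hence $r_j\ge r_i$ in the first case and $r_j\ge2r_i$ in the second.

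If $k\equiv2,3$, then $h_k\ne h_{k+1}$, so $j$ and $j+h_k$ have no common neighbour in level $k+2$. The neighbour $j+h_k$ of $i$ can then be paired only with itself. Hence $r_j\ge r_i$.

Multiplying these inequalities gives $r_{(4n,0)}\ge2^nr_{(1,0)}$. Both vertices have degree $7$, so the same inequality holds for their speeds. ∎

### A.6 Theorem 9

Assume $T>8\Delta$, since otherwise the bound is trivial.

*One jump.* Let $u\ne v$ be joined by a geodesic whose edges have nonnegative curvature. By the triangle inequality, $\mathcal W_1(m_u,m_v)\le\operatorname{dist}(u,v)$. So there is a pairing $q$ of nonpositive drift, in the sense of Section A.5.

Let $u^*$ be a neighbour of $u$ that is closer to $v$. For each $v'\ne v$, remove the mass on $(u^*,v')$ and add that mass to both $(u^*,v)$ and $(u,v')$. The result is again a pairing. Its drift is no larger, because
$$-1+\operatorname{dist}(u,v')-\operatorname{dist}(u,v)\le\operatorname{dist}(u^*,v')-\operatorname{dist}(u,v).$$
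Do the same for a neighbour $v^*$ of $v$ that is closer to $u$. Now
$$q(u^*,v)+q(u,v^*)=r_u+r_v\ge(c_u+c_v)/\Delta,$$
while the total mass is at most $c_u+c_v$.

Normalize $q$ to a probability measure, and call a sample from it a *jump*. A jump has three properties:

1. It does not increase the expected distance.
2. It decreases the distance by exactly $1$ with probability at least $1/\Delta$.
3. Given that one specified walker moves, its new position is a uniform neighbour.

*The coupling.* Start at $(x,y)$ and make jumps until the walkers meet or $T$ jumps have been made. Let $N\le T$ be the number of jumps. Before each jump, the walkers are within distances $T-1$ and $T$ of $x$. Every geodesic between them therefore lies in the ball of radius $2T$, and the jump is defined.

Afterwards, let both walkers take simple random walk steps, together if they have met and independently otherwise. By property 3, the successive positions of each walker, with its waits deleted, form a simple random walk.

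Each walker takes at most $N$ steps during the jumps. If they meet, their lists of first $T$ positions share at least $T-N$ entries. If they do not meet, then $N=T$. The empirical measures of these lists have expectations $\xi_x^T$ and $\xi_y^T$, so
$$\|\xi_x^T-\xi_y^T\|_{\rm TV}\le\mathbb EN/T.\tag{4}$$

*The number of jumps.* Let $Z_k$ be the distance after $k$ jumps, so $Z_0=1$. Put $s=\sqrt{T/(2\Delta)}$. Let $\tau$ be the first $k$ with $Z_k=0$, $Z_k>s$ or $k=T$. The function $\psi(z)=s^2-((s-z)^+)^2$ is concave, nondecreasing and nonnegative on $[0,\infty)$. For $1\le z\le s$,
$$\psi(z')\le\psi(z)+\psi'(z)(z'-z)-\mathbf 1[z'=z-1].$$
By properties 1 and 2, the conditional expectation of $\psi(Z_k)$ drops by at least $1/\Delta$ at each jump before $\tau$. Hence $\mathbb E\tau\le\Delta\psi(1)\le2\Delta s$.

Optional stopping gives $\mathbb P(Z_\tau>s)\le1/s$. Since $N=\tau$ unless $Z_\tau>s$,
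$$\mathbb EN\le2\Delta s+T/s=\sqrt{8\Delta T}.$$
Substituting into (4) proves the theorem. ∎

### A.7 Corollary 10

*Part (i).* A ball of radius $R$ has at most $\Delta^{R+1}$ vertices. So the hypothesis of Theorem 9 fails for at most $\eta\Delta^{2T+2}|E|$ edges. With $\gamma=\sqrt{8\Delta/T}+\eta\Delta^{2T+2}$, we obtain
$$\sum_z\sum_{xy\in E}|\xi_x^T(z)-\xi_y^T(z)|\le2|E|\gamma=\gamma\sum_z\sum_xd_x\,\xi_x^T(z).$$
Hence, for some $z$, the nonzero function $g(x)=\xi^T_x(z)$ satisfies $\sum_{xy\in E}|g(x)-g(y)|\le\gamma\sum_xd_xg(x)$.

Integrating over the level sets $\{g>s\}$, $s\ge0$, shows that some nonempty level set $X$ has $|\partial X|\le\gamma\operatorname{vol}X$. This set lies within distance $T-1$ of $z$. So $\operatorname{vol}X\le\Delta^{T+1}\le|E|$, and $\Phi\le\gamma$.

*Part (ii).* We adapt the semigroup argument of Ledoux (1994) to the averages $A_T=\frac1T\sum_{t<T}Q^t$. Use the inner product $\langle f,g\rangle=\sum_xd_xf(x)g(x)$. Let $X$ attain $\Phi$, and put $f=\mathbf 1_X$.

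By Theorem 9, the function $tA_tf$ changes by at most $\sqrt{8\Delta t}$ along an edge. We also have
$$I-A_T=\frac1T\sum_{t=1}^{T-1}(I-Q)\,tA_t,\qquad\langle f,(I-Q)g\rangle=\sum_{\substack{xy\in E\\x\in X,\ y\notin X}}\big(g(x)-g(y)\big).$$
Together these give
$$\langle f,(I-A_T)f\rangle\le|\partial X|\sqrt{8\Delta T}.\tag{5}$$

The component of $f$ orthogonal to the constants has squared norm
$$v=\frac{\operatorname{vol}X\cdot\operatorname{vol}(V\setminus X)}{\operatorname{vol}V}\ge\frac{\operatorname{vol}X}2 .$$
So whenever the left side of (5) is at least $v/2$, we get $\Phi\sqrt{8\Delta T}\ge1/4$. We verify this for two choices of $T$.

First take $T=32\Delta D^2$. Let $\mu_1$ and $\mu_0$ be the degree-weighted means of $A_Tf$ on $X$ and on $V\setminus X$. Since $A_T$ preserves the overall mean, the left side of (5) equals $v(1-\mu_1+\mu_0)$. Theorem 9 gives $\mu_1-\mu_0\le D\sqrt{8\Delta/T}=1/2$. Hence $\Phi\ge1/(64\Delta D)$.

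Next take for $T$ the least even integer that is at least $2/\lambda$. Since $\lambda\le2$, we have $T\le6/\lambda$. An eigenvalue $\zeta\le1-\lambda$ of $Q$ gives the eigenvalue
$$\frac{1-\zeta^T}{T(1-\zeta)}\le\frac1{T\lambda}\le\frac12$$
of $A_T$. So the left side of (5) is again at least $v/2$. Hence $\Phi\sqrt{48\Delta/\lambda}\ge1/4$, that is, $\lambda\le768\,\Delta\,\Phi^2$. ∎
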